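# Optimal reconstruction in the inverse Ising problem with non-Gaussian couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can the couplings of a spin glass with $N$ spins be inferred from $\alpha N$ equilibrium samples? For Gaussian couplings, replica calculations have identified the best objective function that acts on one row of the coupling matrix at a time. We treat general coupling distributions, including binary and diluted ones, and optimise over all estimators. Throughout the paramagnetic phase, and for every $\alpha>0$, we prove that the optimal error lies between two values given by the extreme fixed points of an explicit scalar recursion. The upper value is approached with a bounded number of matrix diagonalisations. We prove that the two values coincide for all log-concave and all sufficiently diluted distributions, for $\pm J$ couplings above twice the critical temperature, and for every distribution in our class above four times the critical temperature. In these cases we obtain the exact optimal error in every $\ell_p$ norm, and for the recovery of signs and links.

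---

Pairwise Ising models are fitted to data ranging from neural recordings to protein families; see [1] for a review. In the standard test case, $M$ configurations $s^1,\dots,s^M\in\{\pm1\}^N$ are drawn independently from
$$P_B(s|J)=\frac1{Z(J)}\exp\Big\{\sum_{i<j}J_{ij}s_is_j\Big\},\qquad J_{ij}=\frac{x_{ij}}{\sqrt N}.\tag{1}$$
The matrix $J$ is symmetric with zero diagonal, and the $x_{ij}$ are independent with law $P$ and variance $q$. They are to be reconstructed in the limit $N\to\infty$, $M/N\to\alpha\in(0,\infty)$. The likelihood depends on the data through $\hat C=M^{-1}\sum_\mu s^\mu (s^\mu)^T$.

Pseudolikelihood and interaction screening [2] avoid the partition function by optimising a separate objective function for each row of $J$. Berg [3] asked which such function is best. For Gaussian couplings he found, by a replica calculation, that it is quadratic. Bachschmid-Romano and Opper [4] extended the calculation to the whole paramagnetic phase $q<1$. For $\alpha>1$ and without a regularizer, their optimal mean-square error is
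$$\frac{q}{1+qr_{\rm row}},\qquad r_{\rm row}=\frac{\alpha-1}{(1+q)^2}.\tag{2}$$
Row-wise methods have since been analysed with replicas on sparse graphs [5]. Rigorous work on the Sherrington–Kirkpatrick model [6] bounds the number of samples needed, but does not give the error at fixed $\alpha$.

This leaves open what an unrestricted estimator can achieve. It also leaves open two directions proposed in [3]: diluted couplings, and the $\ell_0$ and $\ell_p$ errors. In this paper we treat these questions together. All results are proved in the Supplemental Material, without replicas.

**The inverse problem.** The answer is expressed through a single coupling observed in Gaussian noise,
$$h=rx+\sqrt r\,z,\qquad x\sim P,\quad z\sim N(0,1).\tag{3}$$
Write $\eta_r(h)=E[x|h]$ and $m(r)=E(x-\eta_r(h))^2$.

We assume throughout that $P$ is symmetric, has variance $q\in(0,1)$ and a finite exponential moment, and that $\eta_r$ is Lipschitz for each $r>0$. The last two conditions hold for every bounded law, every log-concave law and the Bernoulli–Gaussian laws. The law $P$ is known to the estimator.

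A *loss* $L(x,a)$ is either $|x-a|^p$ with $p\ge1$, or a bounded measurable function with finitely many actions $a$. The second kind includes the indicator of a wrong sign, and that of a missed or spurious link. The *error* of an estimator $\hat x$ is $\binom N2^{-1}\sum_{i<j}EL(x_{ij},\hat x_{ij})$. We write $\mathcal B_L(r)$ for the smallest expected loss in the scalar problem (3).

**Order parameters.** Let $\mu$ be the semicircle law of variance $q$, and let $S(a)=\int\mu(dy)/(a-y)$. For $\gamma\ge0$ put $\tau=(1/q+\gamma)^{-1}$. For real $\lambda$, define $b(\lambda)>0$ and $\xi_\gamma(\lambda)$ by
$$\lambda=\frac{1+q+b}{\tau}-S(1+q+b)-\frac\alpha b,\qquad \xi_\gamma(\lambda)=\tau\lambda-b.\tag{4}$$
The right side of the first equation increases from $-\infty$ to $\infty$ with slope above $1/\tau$. Hence $\xi_\gamma$ is smooth and $0<\xi_\gamma'<\tau$.

Let $\nu_\gamma$ be the limiting spectral law of $\alpha\hat C_{\rm G}+\gamma J+\sqrt\gamma W$. Here $\hat C_{\rm G}$ is the sample covariance of $M$ Gaussian vectors with covariance $(1+q-J)^{-1}$, and $W$ is an independent Wigner matrix with entries of variance $1/N$. Set
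$$K(y,\lambda)=\frac{\tau(1+q-y)}{1+q-y+b(\lambda)},\qquad v(\gamma)=\iint K\,d\mu\,d\nu_\gamma.\tag{5}$$
The two order parameters $r$ and $\gamma$ are linked by
$$\Gamma(r)=\frac1{m(r)}-\frac1q-r,\qquad \mathcal R(\gamma)=\frac1{v(\gamma)}-\frac1q-\gamma.\tag{6}$$
The shape of $P$ enters only through $\Gamma$. We show that $\mathcal R\circ\Gamma$ is continuous and nondecreasing, with values in $[\alpha/(1+q)^2,\alpha)$. Let $r_-\le r_+$ be its smallest and largest fixed points.

**The optimal reconstruction.** Round brackets denote a function applied to the eigenvalues of a matrix. Square brackets denote a function applied to its entries: $\psi[F]_{ij}=N^{-1/2}\psi(\sqrt NF_{ij})$, with zero diagonal. Put $\zeta_r(h)=\eta_r(h)/m(r)-h$. Starting from $H_0=0$ and $r_0=0$, iterate
$$\begin{aligned}\gamma_k&=\Gamma(r_{k-1}),& Y_k&=\zeta_{r_{k-1}}[H_{k-1}],\\ r_k&=\mathcal R(\gamma_k),& H_k&=\frac{\xi_{\gamma_k}(\alpha\hat C+Y_k)}{v(\gamma_k)}-Y_k.\end{aligned}\tag{7}$$

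**Theorem 1.** *Let $\alpha>0$ and let $L$ be any loss.*

*(i) For each $k$, the pair $(x_{12},\sqrt N(H_k)_{12})$ converges in law to the pair (3) with $r=r_k$, and $r_k\uparrow r_-$. Hence, for every $\epsilon>0$, a limiting error of at most $\mathcal B_L(r_-)+\epsilon$ is achieved with a number of diagonalisations independent of $N$.*

*(ii) For every sequence of estimators, the lower limit of the error is at least $\mathcal B_L(r_+)$.*

**Theorem 2.** *We have $r_-=r_+$ for all $\alpha>0$ in each of the following cases:*

*(a) $P$ is log-concave;*

*(b) $P(x\ne0)\le\rho_0(q)$, where $\rho_0(q)>0$ depends only on $q$;*

*(c) $q\le1/16$;*

*(d) $x=\pm\sqrt q$ and $q\le1/4$.*

*Equality also holds for every finitely supported $P$ once $\alpha$ is large enough.*

In all these cases the optimal error converges to $\mathcal B_L(r_-)$. The same matrices $H_k$ serve for every loss, and only the final entrywise decision depends on $L$. For $\pm J$ couplings, for example, the smallest possible fraction of wrong signs is $\Pr(z>\sqrt{qr_-})$.

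The iteration (7) follows the pattern of expectation propagation and orthogonal message passing [7]. At $\gamma=0$ its spectral step is an eigenvalue shrinkage of Ledoit–Péché type [8]. He et al. [9] proposed alternating spectral and entrywise steps to denoise a rotationally invariant matrix, and conjectured a scalar recursion for that problem. Yun and Dudeja [10] proved it for three steps, generalising [11]. Here neither the couplings nor the samples are rotationally invariant, the number of steps is arbitrary, and part (ii) applies to all estimators.

For part (ii) we run (7) from an initial condition that uses the true couplings, in analogy with revealing the boundary of a tree in sparse inference [12]. Each step moves the dependence on the true couplings one level deeper in a diagrammatic expansion. Using exchangeable pairs [13], we show that the samples add no information about a coupling once the corresponding entry of such an iterate is known.

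**Comparison with objective functions.** For every $P$ in our class, the iteration approaches the mean-square error $m(r_-)\le q/(1+qr_-)$. Since $r_-\ge\alpha/(1+q)^2>r_{\rm row}$, this is strictly below (2). For $\pm J$ couplings and any $q<1$,
$$m(r_-)\le q\exp\Big\{-\frac{\alpha q}{2(1+q)^2}\Big\},$$
whereas (2) decays like $1/\alpha$.

A ridge regularizer does not close the gap. With any fixed ridge penalty, the quadratic objective of [3] has limiting error at least $v(0)$. So does every Lipschitz function of $\hat C$ (Section 5). For every non-Gaussian $P$, however, $m(r_-)\le m(r_1)<q/(1+qr_1)=v(0)$.

The iteration has an objective function of its own. Freeze $(r,\gamma)$ at a fixed point. At a fixed point of (7), the matrix $X=\xi_\gamma(\alpha\hat C+Y)$ is a stationary point of
$$\frac1N{\rm Tr}\big(\Xi(X)-\alpha X\hat C\big)+\frac1{N^2}\sum_{i\ne j}\Lambda(\sqrt NX_{ij}),$$
where $\Xi'=\xi_\gamma^{-1}$ and $\Lambda'(a)=\eta_r^{-1}(a)-a/m(r)$. This function couples all rows. It is convex for log-concave $P$, because then $\Xi''>1/\tau$ and $\Lambda''\ge r-1/m(r)=-1/\tau$.

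**Conclusion.** Under the conditions of Theorem 2, inferring a coupling from $\alpha N$ samples is asymptotically equivalent to observing it in Gaussian noise of known strength, and a cubic-time algorithm achieves this. We have not proved that $r_-=r_+$ for every $P$ and every $q<1$. If several fixed points occur, Theorem 1 gives only two bounds. The spin-glass phase, external fields and graphs of bounded degree are not covered.

---

## Supplemental Material

We write ${\rm tr}={\rm Tr}/N$ and $\underline F=\sqrt NF$. For a matrix $F$, let $|F|$ be the Euclidean norm of the array $\underline F$, so that $|F|^2=N^2\,{\rm tr}\,F^*F$. The product $F\circ F'$ has zero diagonal and rescaled entries $\underline F_{ij}\underline F'_{ij}$. By Cauchy–Schwarz,
$$F\otimes F'\mapsto FF'\ \text{ and }\ F\otimes F'\mapsto F\circ F'\ \text{ extend to linear maps of norm at most }1.\tag{S1}$$

Let $c$ be a smooth, compactly supported function equal to $1/(1+q-y)$ near the support of $\mu$, and put $C=c(J)$. Under $\mu$,
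$$Ec=1,\quad Ec^2=\frac1{1-q},\quad Ec^{-1}=1+q,\quad Ec^{-2}=1+3q+q^2.\tag{S2}$$

### 1. Computing the spin correlations

For Gaussian couplings, the case $l=1$ of the following lemma is known [14].

**Lemma 1.** *For each $l$, the Gibbs average $\langle s^{\otimes2l}\rangle$ differs from the Gaussian moment tensor with covariance $C$ by $o(N^{l/2})$ in Euclidean norm, in probability.*

*Proof.* Let $t_{ij}=\tanh J_{ij}$ and $u=Et_{ij}^2\le q/N$. For a set of sites $A$,
$$\Big\langle\prod_{i\in A}s_i\Big\rangle=\frac{Z_A}{Z_\emptyset},\qquad Z_A=\sum_{\partial D=A}t^D.$$
The sum is over graphs $D$ whose set of odd-degree vertices is $A$, and $t^D=\prod_{e\in D}t_e$. For symmetric couplings with all moments and $q<1$, $Z_\emptyset$ converges in law to a lognormal variable [15]. Hence $1/Z_\emptyset=O_P(1)$.

Let $d_i$ be the degree of $i$ in $D$. Adding or removing the edge $ik$ gives
$$\sum_kt_{ik}Z_{A\triangle\{i,k\}}-(q+1_{i\in A})Z_A=\sum_{\partial D=A}t^D\Big(d_i-1_{i\in A}+\sum_{k:\,ik\notin D}t_{ik}^2-q\Big).\tag{S3}$$
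By the symmetry of $P$, the terms on the right are orthogonal. Each has second moment $O\big(u^{|D|}((d_i-1_{i\in A})^2+1/N)\big)$.

Decompose $D$ into $|A|/2$ simple paths and some cycles. With weight $u$ per edge, the paths between two given vertices have total weight $O(1/N)$. The collections of cycles have total weight at most $\exp\sum_nq^n$. Moreover $d_i-1_{i\in A}=2j$, where $j$ is the number of pieces passing through $i$, and each such passage costs a further factor $O(1/N)$. Thus $EZ_A^2=O(N^{-|A|/2})$, and (S3) has second moment $O(N^{-|A|/2-1})$.

Given a tuple $(i,j_2,\dots,j_{2l})$, let $A$ be the set of indices that occur an odd number of times. Let $n_i$ count the $j$'s equal to $i$. Equation (S3) says that, up to the error just bounded,
$$\big\langle((1+q-t)s)_i\,s_{j_2}\cdots s_{j_{2l}}\big\rangle=1\{n_i\text{ odd}\}\,Z_A/Z_\emptyset.$$
Wick's recursion has $n_i$ in place of the indicator. The two differ only if $n_i\ge2$. There are $O(N^{l+|A|/2})$ tuples with a given $|A|$, and $O(N^{l+|A|/2-1})$ of these have $n_i\ge2$. So the recursion holds with an error of squared norm $O_P(N^{l-1})$.

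Finally, $\|J\|_{\rm op}\to2\sqrt q<1+q$, and $t-J$ tends to zero in Frobenius norm. Invert $1+q-t$ and use induction on $l$. ∎

Fix events $\mathcal E$ for $J$, of probability tending to one, on which $C=(1+q-J)^{-1}$ and Lemma 1 holds uniformly for each $l$. We choose them invariant under permutations and sign changes of the spins. For a sequence of random matrices put
$$\|F\|^2=\limsup_NE\,1_{\mathcal E}\,{\rm tr}\,F^*F,$$
and write $F\approx F'$ if $\|F-F'\|=0$.

### 2. Replacing the samples by Gaussian vectors

Let $G_0,G_1,\dots$ be independent symmetric matrices with zero diagonal and $N(0,1/N)$ entries. A *program* is a fixed expression built from $J,\hat C,G_1,G_2,\dots$ by three operations:

- complex linear combinations;
- the entrywise sine $\sin[F]$;
- products $e^{iF_1}\cdots e^{iF_n}$.

The arguments of the last two must be real symmetric. A program is Lipschitz in its inputs, with a constant independent of $N$.

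**Lemma 2.** *For every program $F$, the quantity $E1_{\mathcal E}{\rm tr}\,F^*F$ changes by $o(1)$ if the samples are replaced by independent $N(0,C)$ vectors.*

*Proof.* Following Lindeberg, we replace one sample $y$ at a time. Condition the Gaussian vectors on $\sum y_i^2\le2N$, which has an exponentially small effect. All bounds below are uniform in $J\in\mathcal E$ and in the other inputs.

For a function $a(y)$ with values in a real Euclidean space, and for even $p$, define
$$\|a\|_{(p)}=|E\,a^{\otimes p}|^{1/p}=\big(E\langle a(y),a(y')\rangle^p\big)^{1/2p},$$
where $y'$ is an independent copy of $y$. We have $E\langle a(y),b(y')\rangle^p=\langle Ea^{\otimes p},Eb^{\otimes p}\rangle$, so Cauchy–Schwarz and Minkowski give the triangle inequality. For linear $\mathsf L$ we also have
$$\|\mathsf La\|_{(p)}\le\|\mathsf L\|_{\rm op}\|a\|_{(p)},\qquad\|a\otimes b\|_{(p)}\le\|a\|_{(2p)}\|b\|_{(2p)},\qquad|Ea|\le\|a\|_{(2)}.$$

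A *tame polynomial* is a sum $\sum_{l\le d}N^{-l/2}\mathsf L_l(y^{\otimes2l})$ with $d$ and the $\|\mathsf L_l\|_{\rm op}$ bounded. By Lemma 1, its mean and its $(p)$-norms are bounded and agree up to $o(1)$ under the two laws of $y$.

Call $a$ *tame* if, for all $p$ and $\epsilon$, some tame polynomial is within $\epsilon$ of $a$ in $\|\cdot\|_{(p)}$ under both laws, for large $N$. Tameness is preserved by sums, tensor products and bounded linear maps. By (S1) it is preserved by both matrix products.

We claim that the increment $a(y)$ of a program, when $yy^T/M$ is added to $\hat C$, is tame. This is clear for the inputs. It remains to pass from $F$ to $e^{iF}$ and to $\sin[F]$.

*The exponential.* Expand $e^{i(F+a)}-e^{iF}$ in its Dyson series. Every term is tame. The Lipschitz property gives $\|a\|_{\rm op}\le A$ for a constant $A$. The term of order $n\ge2$ is an integral, of total mass $1/n!$, of matrices $UaQaU'$. Here $U,U'$ are unitaries independent of $y$, and $\|Q(y)\|_{\rm op}\le A^{n-2}$. For symmetric $a,a'$,
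$$|{\rm Tr}\,(aQa)^*(a'Q'a')|\le\|Q\|_{\rm op}\|Q'\|_{\rm op}{\rm Tr}\,a^2a'^2.$$
So this term has $(p)$-norm at most $A^{n-2}\|a^2\|_{(p)}/n!$, and the series can be truncated.

*The sine.* Let $\bar a$ be the Gaussian mean of $a$, which has bounded norm, and put $a_0=a-\bar a$. Expand to third order around $F+\bar a$. The Taylor terms are tame. The remainder is dominated entrywise by $a_0^{\circ4}$, so its $(p)$-norm is at most $\|a_0^{\circ4}\|_{(p)}$.

To show that this tends to zero, we may replace $a_0$ by a tame polynomial of Gaussian mean zero, and then take $y$ Gaussian. Each rescaled entry is a centred sum of terms $N^{-l/2}\langle T,y^{\otimes2l}\rangle$ with $T$ bounded in Euclidean norm. In the Wick expansion of such a term, a nonconstant summand has at most $l-1$ contractions, each costing $O(\sqrt N)$. The entry therefore has variance $O(1/N)$. By hypercontractivity, all its $L^p$ norms are $O(N^{-1/2})$. Hence $\|a_0^{\circ4}\|_{(p)}=O(N\cdot N^{-2})$, which proves the claim.

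Thus $Ea$ and $E\,a\otimes a$ change by $o(1)$ between the two laws. It follows that $E|F+a|^2$ changes by $o(|F|+N)$. At every stage of the replacement, $E1_{\mathcal E}|F|=O(N)$, because ${\rm tr}\,\hat C^2$ has bounded mean on $\mathcal E$. The $M$ replacements therefore change $E1_{\mathcal E}|F|^2$ by $o(N^2)$. ∎

### 3. The thermodynamic limit

We use graph matrices [16]. Let $\omega_e=(x_e,\underline G_{0,e},\underline G_{1,e},\dots)$. Products of orthonormal polynomials in its coordinates form a basis of $L^2$, since $P$ has an exponential moment. The nonconstant basis elements are called *labels*.

Let $D$ be a simple graph with a label $p_e$ on each edge, two ordered roots (possibly equal), and no isolated vertices other than roots. Put
$$(F_D)_{ij}=N^{-(|V(D)|-1)/2}\sum_\iota\prod_{e\in D}p_e(\omega_{\iota(e)}).$$
The sum is over injections $\iota:V(D)\to\{1,\dots,N\}$ that send the roots to $i$ and $j$. Then $E\,{\rm tr}\,F_D^TF_{D'}$ tends to the number of isomorphisms from $D$ to $D'$. The one-vertex graph gives $I$.

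Define two classes of graphs recursively.

- A *chain* consists of at least two blocks in series.
- A *block* consists of $j\ge0$ chains in parallel, possibly together with an edge joining the roots. The degree of the label on this edge, plus $j$, must be odd. A single chain without a root edge is not a block.

Blocks and chains are called *diagrams*. Every vertex of a diagram lies on a simple path between the roots. Let $\mathcal H$ be the Hilbert space spanned by $I$ and the diagrams, with the limiting inner product.

**Lemma 3.** *Diagram matrices have bounded spectral moments, and their rescaled entries have bounded moments. Up to errors that vanish in mean square:*

*(a) as matrices, they multiply as Wick words in the full Fock space over the blocks;*

*(b) entrywise, chains multiply as a Gaussian family independent of $\omega_{12}$, and a block is its root label times the Wick product of its chains.*

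*Proof.* (a) Call a graph admissible if the label degrees at every vertex have even sum, except that the sum is odd at two distinct roots. Diagrams are admissible. By parity, the roots of an admissible graph are connected.

To expand $F_DF_{D'}$ for admissible graphs, glue the second root of $D$ to the first root of $D'$ at a vertex $o$. Identify $n$ further pairs of vertices in all possible ways, expand products of labels in the basis, and delete the $d$ non-root vertices that become isolated. The resulting graph is admissible, and its coefficient is of order $N^{(d-n)/2}$.

A deleted vertex is either $o$ or an identified vertex. If $o$ is deleted, follow a path in $D$ from $o$ to the other root. The first surviving vertex has lost an edge, so it is an identified vertex. Hence $d\le n$ in all cases. Products of admissible graph matrices are therefore bounded combinations of such matrices, which bounds the spectral moments.

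Now let $D,D'$ be diagrams and suppose $d=n$. There are two cases.

If $o$ survives, all identified vertices are deleted. A path from one of them to the outer root of $D$, avoiding $o$, would meet a surviving identified vertex. So $n=0$, and the term is the series composition of $D$ and $D'$.

If $o$ is deleted, exactly one identified vertex survives. In both diagrams, every path from $o$ to the outer root meets it. The final blocks of $D$ beyond this vertex then cancel isomorphically against the reversed initial blocks of $D'$.

These two cases give exactly the terms of the free Wick rule.

(b) In an entrywise product the roots are shared and there is no vertex $o$. So $d\le n$ for arbitrary graphs, which bounds the moments. Equality requires every identified vertex to be deleted. A chain stays connected when its roots are removed, so whole chains must then cancel in pairs. This is the Gaussian Wick rule. ∎

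The moment bounds allow either rule to be iterated. So $\mathcal H$ has two descriptions.

1. It is a noncommutative $L^2$ space in which orthogonal symmetric combinations of blocks are free semicircular variables [17].
2. Its subspace $\mathcal H\ominus I$ consists of the odd $L^2$ functions of $\omega_{12}$ and the Gaussian chain variables.

Let $w$ be the increasing map from the unit semicircle law to the Marchenko–Pastur law with mean $1$ and variance $1/\alpha$. Represent $\hat C$ in $\mathcal H$ by $C^{1/2}w(G_0)C^{1/2}$. Running a program in the complexification of $\mathcal H$ defines its *limit*.

**Lemma 4.** *Inner products of programs, restricted to $\mathcal E$, converge to the inner products of their limits.*

*Proof.* First take programs with inputs $J,G_0,G_1,\dots$. We show by induction that such a program and its limit are approximated arbitrarily well by one and the same finite combination of $I$ and diagrams. The operations are Lipschitz, so their arguments may be taken to be finite combinations. For products of exponentials, use Taylor polynomials and Lemma 3(a); the limits of the arguments are bounded operators. For the sine, use Lemma 3(b) and the density of odd polynomials in $\omega_{12}$ and the finitely many chain variables involved.

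For programs involving $\hat C$, Lemma 2 lets us take $\hat C=C^{1/2}\mathsf WC^{1/2}$, with an independent white Wishart matrix $\mathsf W$. Couple $\mathsf W$ to a GOE matrix with the same ordered eigenvectors, and let $G_0$ be the off-diagonal part of the latter. Then $\mathsf W$ is approximated by $f(G_0)$ whenever the trigonometric polynomial $f$ approximates $w$ in $L^2$. Likewise $C^{1/2}$ is uniformly approximated by trigonometric polynomials in $J$. The first case now applies. ∎

Call a matrix *local* if it is a limit of programs in $\|\cdot\|$. We use the same symbol for a local matrix and its limit in $\mathcal H$.

Let real symmetric local matrices be given. Testing with exponentials shows that their spectral laws converge. Their rescaled $(1,2)$ entries have a symmetric joint law in the limit, because flipping the first spin changes the sign of this entry in every program. Testing with sines therefore shows that these entries converge jointly in law. Second moments converge in both cases. The diagonal of a local matrix is $\approx$ a multiple of $I$, since its component in $\mathcal H\ominus I$ is approximated by combinations of sines.

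Trigonometric polynomials are dense in $L^2$ of any law. So the following operations preserve locality and commute with the limit: continuous matrix functions of linear growth, odd continuous entrywise functions of linear growth, and $V\mapsto e^{iF}Ve^{iF'}$.

Let $\mathcal G$ be the closed span of $G_0$ and the chains. Let $\mathcal F$ be the closed span of the blocks other than $J$ and $G_0$. Then $\mathcal H=\mathbb RI\oplus\mathbb RJ\oplus\mathcal G\oplus\mathcal F$, and the two descriptions give two rules.

**(F)** A symmetric $W\in\mathcal F$ is semicircular and free from $(J,G_0)$. An element of the algebra generated by $J,G_0,W$ that is orthogonal to $I,J,W$ lies in $\mathcal G$.

**(G)** An element $Z\in\mathcal G$ has Gaussian entries independent of $x$. An odd entrywise function of $(J,Z)$ that is orthogonal to $J$ and $Z$ lies in $\mathcal F$.

### 4. The spectral step

Let $\mathcal S$ be the class of Fourier transforms of finite measures with all moments. For real $k\in\mathcal S(\mathbb R^2)$, let $k(F,F')\#V$ be the symmetric part of $\int e^{isF}Ve^{itF'}\hat k(ds,dt)$. The *mean* of $k$ is its integral against the product of the two limiting spectral laws.

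We cut off smooth functions outside the bounded limiting spectra, so that they belong to $\mathcal S$. This changes no limit. The divided difference $f^{[1]}$ of $f\in\mathcal S$ is in $\mathcal S$, and the derivative of $F\mapsto f(F)$ is $f^{[1]}(F,F)\#$. We also put
$$\partial k(y,\lambda)=\int\frac{k(y,\lambda)-k(y',\lambda)}{y-y'}\,\mu(dy').$$

Let $W\in\mathcal F$ be symmetric with norm one, and set
$$Y=\gamma J+\sqrt\gamma W,\quad B=\alpha\hat C+Y,\quad\hat J=\xi_\gamma(B),\quad\sigma=J/\tau+\alpha C-B.$$
By (F), $B$ has law $\nu_\gamma$. We call the algebra generated by $\hat C$ and $Y$ the *data*. On the probability space $\mu\otimes\nu_\gamma$, let $\Theta=1-K/\tau$ and $\theta=E\Theta$.

**Lemma 5.** *(a) We have*
$$J-\hat J=K(J,B)\#\sigma-\partial K(J,B)\#I.\tag{S4}$$
*Both $\sigma$ and $J-\hat J$ are orthogonal to the data. Moreover $\langle\sigma,J\rangle=1$ and $\|J-\hat J\|^2=v(\gamma)$.*

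*(b) We have $\alpha/(1+q)^2\le\mathcal R(\gamma)<\alpha$, and for $\epsilon>0$,*
$$0\le\mathcal R(\gamma+\epsilon)-\mathcal R(\gamma)\le\epsilon\,\frac{{\rm Var}\,\Theta}{(1-\theta)^2}.\tag{S5}$$

*Proof.* (a) By (F), the joint noncommutative law of $J,\hat C,W$ does not depend on $P$ or on the choice of $W$. So take $P$ Gaussian and $W=G_1$.

At finite $N$, the log-density of $x$ given the samples and $Y$ has gradient $-\underline\sigma$, with the exact correlation matrix in place of $C$. Its entries have bounded second moment. Integrate by parts and use Lemma 1. For bounded data $T$ and polynomials $p$, this gives in the limit
$${\rm tr}(\sigma Tp(J))={\rm tr}(T\,\partial p(J)).$$
The identity extends to smooth $p$. Hence $k\#\sigma-\partial k\#I$, evaluated at $J$ and a data matrix, is orthogonal to the data. Since $\partial(yp)=y\,\partial p+\int p\,d\mu$, its inner product with $J$ is the mean of $k$.

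Now put $a=1+q+b(\lambda)$. Then $K=\tau(1-b/(a-y))$ and $\partial K=-\tau bS(a)/(a-y)$. Equation (4) reads $\alpha\tau+\tau bS(a)=b(a-\tau\lambda)$. Substituting gives
$$K\cdot\Big(\frac y\tau+\frac\alpha{1+q-y}-\lambda\Big)-\partial K=y+b-\tau\lambda.$$
This is (S4). The choices $k=1$ and $k=K$ give the other claims.

(b) Project $\sigma$ onto the functions of $B$. This gives $E[C|B]=b(B)/(\alpha\tau)$. Hence
$$\Theta=\frac u{1+u},\qquad u=\alpha\tau\,c\,\hat c,\tag{S6}$$
where $\hat c$ is independent of $c$ and is a conditional expectation of a copy of $c$. We have $v=\tau(1-\theta)$, so $\tau\mathcal R=\theta/(1-\theta)$. Jensen's inequality gives $1/E(u^{-1})\le\tau\mathcal R<Eu$. The bounds on $\mathcal R$ follow from (S2).

For (S5), add $Y'=\epsilon J+\sqrt\epsilon W'$ to the data, with $W'$ a new free semicircular variable. The proof of (a) applies with $\sigma'=\sigma-\sqrt\epsilon W'$. It shows that the squared distance from $J$ to the enlarged data is $v'=v(\gamma+\epsilon)$.

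The estimate $(\hat J/v+Y')/(1/v+\epsilon)$ has squared error $(1/v+\epsilon)^{-1}$. So $1/v'\ge1/v+\epsilon$, which is the first inequality.

Next, $\mathcal N=J-\hat J-\sqrt\epsilon\,K(J,B)\#W'$ is orthogonal to the enlarged data. It satisfies $\langle\mathcal N,J\rangle=v$ and $\|\mathcal N\|^2\le v+\epsilon EK^2$. Cauchy–Schwarz gives $1/v'\le1/v+\epsilon EK^2/v^2$, which is the second inequality. ∎

For the scalar step put $\vartheta=r\,{\rm Var}(x|h)$. The identity $m'(r)=-E\,{\rm Var}(x|h)^2$ of [18] gives
$$\Gamma'(r)=\frac{{\rm Var}\,\vartheta}{(E\vartheta)^2}\ge0,\qquad\Gamma(0)=0.\tag{S7}$$
So $\mathcal R\circ\Gamma$ has the properties stated after (6). Its iterates increase to $r_-$ from $r_0=0$, and decrease to $r_+$ from $r_0=\alpha$.

### 5. The distribution of the reconstructed couplings

We show by induction that, in $\mathcal H$,
$$Y_k=\gamma_kJ+\sqrt{\gamma_k}\,W_k,\qquad H_k=r_kJ+\sqrt{r_k}\,Z_k,\tag{S8}$$
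with symmetric unit vectors $W_k\in\mathcal F$ and $Z_k\in\mathcal G$.

Suppose $H$ has this form with parameter $r$. By (G), its entries follow (3). Using $E\eta_r'=m(r)$, we find
$$E[z\zeta_r]=0,\qquad E[x\zeta_r]=q\Gamma(r),\qquad E\zeta_r^2=q\Gamma(r)^2+\Gamma(r).$$
Rule (G) now gives the required form of $\zeta_r[H]$.

Suppose $Y$ has this form, and put $H=\hat J/v-Y$ and $r=\mathcal R(\gamma)$. By Lemma 5, ${\rm tr}\,\hat J=0$, $\langle\hat J,J\rangle=q-v$ and $\langle J-\hat J,Y\rangle=0$. The last identity gives
$$\langle\hat J,W\rangle=\sqrt\gamma\,v.\tag{S9}$$
So $H$ is orthogonal to $I$ and $W$, and $\langle H,J\rangle=qr$. Also $\|H\|^2=\langle H,J/v-Y\rangle=qr^2+r$. Rule (F) completes the induction.

This proves the convergence in Theorem 1(i). To obtain the error bound, take $k$ large and apply to each entry of $\underline H_k$ a step function that is nearly optimal in (3). The expected loss converges because the law of $x_{12}$ does not depend on $N$.

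Lemma 5 with $\gamma=0$ shows that every Lipschitz function of $\hat C$ has limiting error at least $v(0)$. The quadratic objective with a fixed ridge penalty yields a multiple of $R_{ij}/R_{ii}$, where $R=(\hat C+\kappa_0)^{-1}$ for some $\kappa_0>0$. The $R_{ii}$ are at least $1/(1+\kappa_0)$ and are asymptotically equal, by locality. So this estimator obeys the same bound.

### 6. The response to a single coupling

From now on we replace $\hat C$ by a bounded function of $\hat C$ with the same limit. Define
$$\Phi=\alpha(J+\hat C-C).$$
By freeness, $\alpha(\hat C-C)$ is orthogonal to $I$ and $J$, and has squared norm $\alpha({\rm tr}\,C)^2=\alpha$. By (F), $\Phi$ has the form of $H$ in (S8), with $r=\alpha$.

This matrix is the field acting on each coupling. Let $c_f$ be the spin correlation across the edge $f$ when $x_f=0$. The true correlation is $(c_f+\tanh J_f)/(1+c_f\tanh J_f)$, so Lemma 1 gives $\sqrt Nc_f=\underline C_f-x_f+o_P(1)$. Up to a constant, the log-likelihood of the value $x$ for this coupling is
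$$\frac MN\,x\,\underline{\hat C}_f-M\ln\Big(\cosh\frac x{\sqrt N}+c_f\sinh\frac x{\sqrt N}\Big)=x\underline\Phi_f-\frac{\alpha x^2}2+o_P(1),$$
locally uniformly in $x$. Concavity in $x$ controls the tails. We conclude:

**(C)** Given the samples and all other couplings, the law of $x_f$ is within $o_P(1)$, in total variation, of the posterior in (3) with $r=\alpha$ and $h=\underline\Phi_f$.

*Exchangeable pairs.* Fix an even, continuous, compactly supported $\chi:\mathbb R\to[0,1]$. Draw $x_f'$ from the exact conditional law of $x_f$, and accept it with probability $\chi(x_f)\chi(x_f')$. Otherwise put $x'_f=x_f$. Let $J^f$ be the resulting matrix. Given the samples, $(J,J^f)$ is exchangeable, and $d_f=x_f-x_f'$ is bounded. We write $E'$ for the average over these draws.

Fix one of the matrices $G_j$, $j\ge1$, as a *probe* $G$. Let $\hat G$ have entries $(E'd_f^2/2)^{1/2}G_f$.

*Levels.* A diagram is *marked* if exactly one of its labels depends on the probe. A block whose root edge is marked has level $0$. The level of any other marked diagram is one more than that of its marked constituent. So blocks have even levels and chains have odd levels. Let $\mathcal L_j$ be the closed span of the diagrams of level $j$. These spaces are mutually orthogonal. By (C), $\hat G$ is local and lies in $\mathcal L_0$.

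Let $F,F'$ be real symmetric local matrices that do not involve the probe. A *spectral multiplier* is an operator $V\mapsto k(F,F')\#V$. An *entrywise multiplier* is an operator $V\mapsto\psi[F,F']\circ V$ with $\psi$ bounded, continuous and even; its mean is $E\psi$. Both kinds are bounded for $|\cdot|$ and preserve locality. A marked diagram never contracts with a probe-free one, so Lemma 3 gives:

**(L)** A spectral multiplier of mean zero maps $\mathcal L_{2j}$ into $\mathcal L_{2j+1}$. An entrywise multiplier of mean zero maps $\mathcal L_{2j+1}$ into $\mathcal L_{2j+2}$. Every entrywise multiplier preserves $\mathcal L_0$.

Below, $\mathsf A$ and $\mathsf A'$ are polynomials in multipliers. The *levels of* $\mathsf A$ are those into which it maps $\mathcal L_0$.

*Families.* A family of matrices $(a_f)$, indexed by the edges, is *bounded* if $|\sum_f\beta_fa_f|^2\le A\sum_f|\beta_f|^2$ for a deterministic constant $A$. It is *negligible* if $E\sum_f|a_f|^2=o(N^2)$.

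Let $a,b$ be bounded families and $U$ a unitary. The family $a_f\otimes b_f$ is bounded, since its Gram matrix is a Schur product. By (S1), so are $a_f\circ b_f$ and $a_fUb_f$. The latter is also negligible, because $\|a_f\|_{\rm op}=O(N^{-1/2})$.

Testing $b$ against matrices of rank one gives $\sum_f|\underline{b_f}_{,ij}|^2=O(1)$, and shows that $\sum_fb_f^*b_f$ and $\sum_fb_fb_f^*$ have bounded operator norm. By Cauchy–Schwarz,
$$\Big|\sum_fa_f\circ b_f\Big|^2+\Big|\sum_fa_fUb_f\Big|^2\le O(1)\min\Big\{\sum_f|a_f|^2,\sum_f|b_f|^2\Big\}.\tag{S10}$$

**Lemma 6.** *Let $V=\mathsf A\hat G$ and $V'=\mathsf A'\hat G$, and let $E_G$ average over the probe.*

*(a) If both operators have even levels and $F$ is real symmetric, local and probe-free, then $E_G[Ve^{iF}V']\approx\langle V,V'\rangle\,{\rm tr}(e^{iF})\,I$.*

*(b) If $\mathsf A$ has odd levels and $\mathsf A'$ has odd levels or level $0$, then $E_G[\underline V_{12}\underline V'_{12}]\to\langle V,V'\rangle$ in $L^2$.*

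*(c) If $\mathsf A$ has odd levels, its matrix elements between edges satisfy $E\sum_{e,f}\mathsf A_{ef}^4=o(N^2)$.*

*Proof.* (a) The left side is bounded in operator norm, by the estimates preceding (S10). So convergence in the normalised trace norm suffices. In that norm we may replace $V$ and $V'$ by trigonometric polynomials in them, at arbitrarily small cost. We may then replace $E_G$ by an average over $n$ independent probes, at cost $O(n^{-1/2})$. The result is local. In $\mathcal H$, the $n$ pairs $(V,V')$ are free semicircular pairs, free from $F$. By the Wick rule, the average of $Ve^{iF}V'$ over them tends to the right side as $n\to\infty$.

(b) Write the mean-square deviation as a mixed moment of order four, using two independent probes. The entries are conditionally Gaussian with bounded variance, so this moment converges. If $\mathsf A'$ has odd levels, the two copies of $(V,V')$ become independent Gaussian pairs. If it has level $0$, each copy of $V$ becomes a centred Gaussian independent of the other three variables. In both cases the deviation vanishes.

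(c) Let $G'$ be the multiple of $\sin[G]$ with norm one. Its rescaled entries are bounded and have fourth moment $m_4<3$. Both $\mathsf AG$ and $\mathsf AG'$ lie in the span of the chains. So their entries have Gaussian limits, with the same variance. The fourth moments converge, because the entries are conditionally sub-Gaussian with bounded constant. At finite $N$, the fourth moments at the edge $e$ differ by $(m_4-3)E\sum_f\mathsf A_{ef}^4$, which must therefore tend to zero. ∎

Let $E_f$ be the symmetric matrix with rescaled entry $1$ at $f$ and $0$ elsewhere. A bounded family $a$ *has operator* $\mathsf A$ if $a_f-d_f\mathsf AE_f$ is negligible. If $a$ and $b$ have operators $\mathsf A$ and $\mathsf A'$, then (S10) gives
$$\tfrac12\sum_fE'a_fUb_f\approx E_G[VUV'],\qquad\tfrac12\sum_fE'a_f\circ b_f\approx E_G[V\circ V'].\tag{S11}$$

For a function $F$ of $J$ and the samples, put $\Delta_fF=F(J)-F(J^f)$. The family $\Delta J$ has the identity as its operator.

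**Lemma 7.** *Let $F,F'$ be real symmetric and local, and suppose that $\Delta F$ and $\Delta F'$ have operators. Up to bounded negligible families:*

*(a) $\Delta g(F)=g^{[1]}(F,F)\#\Delta F$ for $g\in\mathcal S$;*

*(b) $\Delta\psi[F,F']=\partial_1\psi[F,F']\circ\Delta F+\partial_2\psi[F,F']\circ\Delta F'$, provided both operators have odd levels and $\psi$ has bounded first and second derivatives.*

*Proof.* (a) Expand $e^{isF}$ by Duhamel's formula. The second-order term is an integral of families $U\Delta_fF\,U'\Delta_fF\,U''$, with unitaries independent of $f$. These are bounded and negligible. The third-order remainder has norm $O(|s|^3/N)$ for each $f$, so it too is bounded and negligible. Now integrate over $s$.

(b) The remainder is dominated entrywise by a multiple of $(\Delta_fF)^{\circ2}+(\Delta_fF')^{\circ2}$. As an array indexed by two edges, it has bounded row and column sums, so it is bounded by Schur's test. It is negligible by Lemma 6(c). ∎

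### 7. The lower bound

Run (7) from $H_0=\Phi$ and $r_0=\alpha$. The induction of Section 5 applies, so (S8) holds, now with $r_k\downarrow r_+$. Let $B_k,\hat J_k,\sigma_k,K_k$ be the objects of Section 4 for $Y_k$, and write $v_k=v(\gamma_k)$.

*The levels of the iterates.* We apply Lemma 7 repeatedly. Three multipliers arise, and each has mean zero.

- For $\Delta\Phi$ the multiplier is $\alpha(1-c^{[1]})$. Here $c^{[1]}(y,y')=c(y)c(y')$ has mean $1$.
- From $\Delta H_{k-1}$ to $\Delta Y_k$ it is $\zeta_r'$, and $E\zeta_r'=0$. Lemma 7(b) applies because $\eta_r''$ is bounded: a bound on $\eta'_r$ makes all posteriors in (3) uniformly sub-Gaussian.
- From $\Delta Y_k$ to $\Delta H_k$ it is $\xi^{[1]}/v_k-1$. Semicircular integration by parts shows that $\langle\hat J,W\rangle$ is $\sqrt\gamma$ times the mean of $\xi^{[1]}$. By (S9), that mean is $v_k$. If $\gamma_k=0$, then $Y_k=0$ and the operator vanishes.

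By (L),
$$\Delta B_k=\Delta Y_k\text{ has level }2k,\qquad\Delta H_k\text{ has level }2k+1.\tag{S12}$$

*Flows.* A *flow* is a bounded family $a$ in which $a_f$ depends only on $J$, $J^f$ and the samples, and changes sign when $J$ and $J^f$ are exchanged. Its *divergence* is $\delta a=\sum_fE'a_f$. Exchangeability gives two exact identities:
$$E[\delta a\mid s^1,\dots,s^M]=0,\qquad E\,{\rm tr}(F\,\delta a)=\tfrac12\sum_fE\,{\rm tr}(\Delta_fF\,a_f).\tag{S13}$$
The basic flow is $\Delta J$. By (C), its divergence is local, and tends to $J-\eta_\alpha[\Phi]$ in $\mathcal H$ as $\chi\uparrow1$.

For a multiplier $\mathsf M$ that depends on $J$ and the samples, put
$$(\mathsf M\star a)_f=\tfrac12\big(\mathsf M(J)+\mathsf M(J^f)\big)a_f=\mathsf Ma_f-\tfrac12(\Delta_f\mathsf M)a_f.$$
This is again antisymmetric.

**Lemma 8.** *Let $a$ be a flow with operator $\mathsf A$, whose divergence is local and satisfies $|\delta a|=O(N)$.*

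*(a) Suppose $\mathsf A$ has even levels below $2k$, and let $\mathsf M=K_k(J,B_k)\#$. Then*
$$\delta(\mathsf M\star a)\approx\mathsf M\,\delta a-\langle J,\delta a\rangle\,\partial K_k(J,B_k)\#I.$$

*(b) Suppose $\mathsf A$ is a sum of operators of level $0$ and of odd levels below $2k+1$. Let $\mathsf M=\psi[\Phi,H_k]\circ$ with $\psi\in C_c^\infty(\mathbb R^2)$, not necessarily even. Then*
$$\delta(\mathsf M\star a)\approx\mathsf M\,\delta a-\langle\Phi,\delta a\rangle\,\partial_1\psi[\Phi,H_k].$$

*In both cases $\mathsf M\star a$ is a flow with operator $\mathsf{MA}$, and $|\delta(\mathsf M\star a)|=O(N)$.*

*Proof.* We have $\delta(\mathsf M\star a)=\mathsf M\delta a-\frac12\sum_fE'(\Delta_f\mathsf M)a_f$. Expand $\Delta_f\mathsf M$ by Lemma 7. By (S10), negligible families do not contribute to the sum. In (a) this also removes the term in which both exponentials are differenced.

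The remaining sums are evaluated by (S11) and Lemma 6. By (S12), the terms containing $\Delta B_k$ or $\Delta H_k$ pair different levels, so they vanish. By (S13), the inner products in the terms containing $\Delta J$ and $\Delta\Phi$ are $\langle J,\delta a\rangle$ and $\langle\Phi,\delta a\rangle$. This gives (b). For (a), note in addition that
$$is\int_0^1e^{istJ}\,{\rm tr}\big(e^{is(1-t)J}\big)\,dt$$
is the result of applying $\partial$ to $e^{isy}$.

Finally, $(\Delta_f\mathsf M)a_f$ is bounded and negligible. In (a) it is built from matrix products of bounded families. In (b), use Cauchy–Schwarz and Lemma 6(c). The bound on the divergence follows from (S10). ∎

*The scalar variables.* Put $U_k=\Phi-H_k-(\alpha-r_k)J$, so that $U_0=0$. The definitions (6) and (7) give
$$U_k=\frac{J-\hat J_k}{v_k}-\sigma_k\quad(k\ge1),\qquad\sigma_{k+1}=\frac{J-\eta_{r_k}[H_k]}{m(r_k)}-U_k\quad(k\ge0).\tag{S14}$$

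Fix $k\ge1$ and write $r=r_k<\alpha$. By (S8), $U_k\in\mathcal G$. By Lemma 5, it is orthogonal to $H_k$, and hence to $Z_k$. Since $\Phi-\alpha J=U_k+\sqrt rZ_k$, its variance is $\alpha-r$. The limiting entries $(x,\phi,h)$ of $(J,\Phi,H_k)$ therefore satisfy
$$\phi=h+(\alpha-r)x+\sqrt{\alpha-r}\,z',$$
with $z'$ standard Gaussian and independent of $(x,h)$. In particular, the law of $x$ given $(\phi,h)$ depends only on $\phi$.

Let $p$ be the density of $(\phi,h)$, which is smooth and positive. Put
$$\tilde u=\phi-h-(\alpha-r)\eta_\alpha(\phi)=-(\alpha-r)\,\partial_\phi\ln p,\qquad\mathcal D\psi=\psi\tilde u-(\alpha-r)\,\partial_\phi\psi.$$
A function orthogonal in $L^2(p)$ to all $\mathcal D\psi$, $\psi\in C_c^\infty$, has zero distributional derivative in $\phi$. Hence:

**(D)** The functions $\mathcal D\psi$ are dense among the functions in $L^2(p)$ with zero conditional mean given $h$. Even $\psi$ suffice for odd functions.

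*The induction.* Say that $F\in\mathcal H$ is *reached* at a set of levels if the following holds. For every $\epsilon>0$ there is a flow, built from $\Delta J$ by linear combinations and the operations of Lemma 8, whose operator has those levels and whose divergence is local and within $\epsilon$ of $F$. The construction must not depend on $\chi$, and the bound must hold once $\chi=1$ on a long enough interval.

**Lemma 9.** *For every $k\ge1$, $\sigma_k$ is reached at even levels at most $2k-2$, and $U_k$ is reached at odd levels at most $2k-1$.*

*Proof.* By (S14), the flow $\Delta J/m(\alpha)$ reaches $\sigma_1$ at level $0$.

Suppose $a$ reaches $\sigma_k$, and let $\mathsf M=K_k(J,B_k)\#$. By Lemma 8(a), (S4) and $\langle\sigma_k,J\rangle=1$, the flow $\mathsf M\star a$ reaches $J-\hat J_k$. By (S14), $\mathsf M\star a/v_k-a$ reaches $U_k$. The multiplier $K_k/v_k-1$ has mean zero by (5). So by (L) the new levels are odd and at most $2k-1$.

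Next, use (D) to choose an even $\psi$ with $\mathcal D\psi$ close to $\eta_\alpha(\phi)-\eta_r(h)$. We have
$$E[\phi\,\mathcal D\psi]=(\alpha-r)E\psi,\qquad E[\phi(\eta_\alpha(\phi)-\eta_r(h))]=(\alpha-r)m(r).$$
So $E\psi$ is close to $m(r)$.

With $\psi$ fixed, let $a$ reach $U_k$ to sufficient accuracy, with operator $\mathsf A$. Then $\tilde a=a+(\alpha-r)\Delta J$ reaches $\tilde u$, and $E[\phi\tilde u]=\alpha-r$. By Lemma 8(b), $\psi\star\tilde a$ reaches $\mathcal D\psi$. By (S14), the divergence of
$$\frac{\psi\star\tilde a+\Delta J-(E\psi)\,a}{m(r)}$$
is as close to $\sigma_{k+1}$ as we wish. Its operator is $(\psi-E\psi)\mathsf A/m(r)$ plus an operator of level $0$. By (L), its levels are even and at most $2k$. ∎

*Proof of Theorem 1(ii).* Let $T_e$ be arbitrary functions of the samples with $|T_e|\le1$. Write $\overline E$ for the expectation averaged over the edges $e$.

Apply the first identity of (S13) to $\psi\star\tilde a$, now for any $\psi\in C_c^\infty$. The complement of $\mathcal E$ contributes $o(1)$, because the divergence has norm $O(N)$. Lemmas 8(b) and 9 give
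$$\overline E\big[T_e\,\mathcal D\psi(\underline\Phi_e,\underline H_{k,e})\big]\to0.$$

Let $g$ be bounded and measurable. Put $g_\alpha(\phi)=E[g(x)|\phi]$ and $g_r(h)=E[g(x)|h]$, which are bounded and continuous. By (D), we may replace $\mathcal D\psi$ by $g_\alpha(\phi)-g_r(h)$. By (C), we may then replace $g_\alpha(\underline\Phi_e)$ by $g(x_e)$. Thus
$$\overline E\big[T_e\big(g(x_e)-g_r(\underline H_{k,e})\big)\big]\to0.$$

For a loss with finitely many actions, take $g=L(\cdot,a)$ and $T_e=1\{\hat x_e=a\}$, and sum over $a$. The lower limit of the error is at least
$$E\min_aE[L(x,a)|h]=\mathcal B_L(r_k).$$
Now let $k\to\infty$. The law of (3) is continuous in $r>0$ in total variation, so the bound tends to $\mathcal B_L(r_+)$.

For $L=|x-a|^p$, let $\pi$ clip to a long interval and round to a grid of mesh $\epsilon$. Then $|x-a|\ge|\pi x-\pi a|-\epsilon$. Apply the finite case to the loss $|\pi x-\pi a|^p$. By Minkowski's inequality, the $p$-th root of the error has lower limit at least
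$$\mathcal B_L(r_+)^{1/p}-\|x-\pi x\|_p-\epsilon.$$
The last two terms can be made arbitrarily small. ∎

### 8. Uniqueness of the fixed point

At a fixed point, $v(\gamma)=m(r)$. Hence $\theta=E\Theta=rm(r)=E\vartheta$. Put
$$\kappa=\frac{{\rm Var}\,\Theta}{\theta^2(1-\theta)^2}.$$
Suppose that at every fixed point
$$\kappa\,{\rm Var}\,\vartheta<1.\tag{S15}$$
The slope bounds (S5) and (S7) are continuous in the parameters. So $\mathcal R\circ\Gamma$ is a strict contraction near each fixed point, and each is a strict downward crossing of the diagonal. A continuous function with this property has only one fixed point. It therefore suffices to check (S15).

We use three bounds:
$$\frac{{\rm Var}\,\Theta}{\theta^2}\le\frac1{(1-q)^2}-1,\qquad{\rm Var}\,\Theta\le\frac{(1+q)^2-1}{16},\qquad\frac{{\rm Var}\,\Theta}{(1-\theta)^2}\le\frac{(1+3q+q^2)^2}{(1+q)^2}-1.\tag{S16}$$

For the first, $\Theta/\theta$ and $u/Eu$ are increasing functions of $u$ with equal means, and their ratio is decreasing. They cross once, so $\Theta/\theta$ has the smaller second moment. Now apply (S2), (S6) and Jensen's inequality. The third bound follows in the same way from $1-\Theta$ and $1/u$, using $E\hat c^{-1}\ge1$.

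For the second, take independent copies and note that
$$(\Theta-\Theta')^2=\frac{(u-u')^2}{uu'}\,\Theta(1-\Theta)\,\Theta'(1-\Theta')\le\frac{(u-u')^2}{16\,uu'}.$$
This gives ${\rm Var}\,\Theta\le(Eu\,Eu^{-1}-1)/16$.

On the scalar side, $\vartheta={\rm Var}(z|h)\le E[z^2|h]$. Hence $E\vartheta^2\le3$ and $E\vartheta^3\le15$.

*(a) Log-concave laws.* The Brascamp–Lieb inequality gives $\vartheta\le1$, so ${\rm Var}\,\vartheta\le\theta(1-\theta)$. Since $0<\Theta<1$, we also have ${\rm Var}\,\Theta<\theta(1-\theta)$. Together these give (S15).

*(b) Diluted laws.* Cauchy–Schwarz gives $E\vartheta^2\le\sqrt{15\theta}$. With the first bound in (S16), this proves (S15) whenever $\theta$ is below a threshold that depends only on $q$. Soft thresholding of $h/\sqrt r$ at level $t$ shows that, for every $r$,
$$rm(r)\le E(|z|-t)_+^2+(1+t^2)\,P(x\ne0).$$
Choose $t$ large and then $\rho_0(q)$ small. The same criterion covers finitely supported laws at large $\alpha$, because $r\ge\alpha/4$ and $rm(r)\to0$ as $r\to\infty$.

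*(c) All laws with $q\le1/16$.* The three constants in (S16) are at most $0.138$, $0.00806$ and $0.258$. Also ${\rm Var}\,\vartheta\le3-\theta^2$.

- For $\theta\le1/5$, we get $\kappa\le0.216$ and ${\rm Var}\,\vartheta\le3$.
- For $1/5\le\theta\le4/5$, we get $\kappa\le0.315$ and ${\rm Var}\,\vartheta\le3$.
- For $\theta\ge4/5$, we get $\kappa\le0.404$ and ${\rm Var}\,\vartheta\le2.36$.

In each range the product is below $0.96$.

*(d) Binary couplings with $q\le1/4$.* Put $s=qr$, so that $\vartheta=s\,{\rm sech}^2(s+\sqrt sz)$. For even $g$,
$$Eg(s+\sqrt sz)=e^{-s/2}E\big[g(\sqrt sz)\cosh(\sqrt sz)\big].$$
In particular $m(r)\le qe^{-s/2}$, as used in the main text. Bound the Gaussian density by its maximum, and use $\int{\rm sech}=\pi$ and $\int{\rm sech}^3=\pi/2$. This gives
$$\theta\le\sqrt{\pi s/2}\;e^{-s/2}<0.77,\qquad E\vartheta^2\le\sqrt{\pi/8}\;s^{3/2}e^{-s/2}<0.73.$$
The first two constants in (S16) are at most $7/9$ and $9/256$. Hence $\kappa<1.28$ for $\theta\le0.22$, and $\kappa<1.2$ for $0.22\le\theta\le0.77$. The product in (S15) is below $0.94$. This completes the proof of Theorem 2. ∎
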